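# The Simulation Cost of Multiparameter Inference: A Sharp Threshold, Kernel Fisher Scoring, and the Value of Latent Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many simulated events are needed to estimate $d$ parameters when the likelihood can only be sampled, both with and without access to the latent variables of the simulator. The answer is governed by one scale $M_*$, which is of order $d^2$ for a black box and can be of order $d$ with latent information. For linear Gaussian simulators with many observables, we compute the limiting minimax error exactly, over all procedures. With abundant experimental data, a budget $\alpha M_*$ spent in $T$ rounds leaves a squared error of $1/(1+\alpha+\dots+\alpha^T)$. With unrestricted adaptivity the error is $\max(1-\alpha,0)$, so $M_*$ is a sharp threshold. The optimum is attained by Kernel Score Estimation with the delta kernel, followed by damped Fisher scoring. For a class of nonlinear, non-Gaussian simulators, we determine the required budget up to constant factors in every dimension.

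## 1 Introduction

Many measurements in the physical sciences are limited by the number of events that can be simulated, especially when many parameters are fitted at once. Numerous training strategies have been proposed to make better use of those events. This paper asks how well *any* strategy can do.

Let $x\in\mathbb R^k$ be the observables of one event, with distribution $p(x;\theta)$. We choose units in which the parameter $\theta$ ranges over the unit ball $\mathbb B\subset\mathbb R^d$. The task is to estimate the true value $\theta_*$ from $N$ observed events and $M$ simulated ones. A common route is to learn the score $\nabla_\theta\ln p(x;\theta)$ by regression on one of two targets:

$$y_{\rm lat}=\nabla_\theta\ln p_{\rm lat}(z;\theta),\tag{1a}$$

$$y_{\rm KSE}=d\cdot\theta,\qquad \theta\ \text{uniform on}\ \{\pm d^{-1/2}\}^d.\tag{1b}$$

The first is the joint score, or "gold", of Brehmer, Louppe, Pavez and Cranmer [1]. It requires a latent variable $z$ with a tractable density. The second is the Kernel Score Estimation (KSE) target of Kong, Matchev, Mrenna and Shyamsundar [2], written for the delta kernel that they recommend, centered at the origin. It requires only samples. Ref. [2] optimizes the kernel within a restricted family. It does not address whether a different method could do better, or how much is lost without $z$.

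### 1.1 Applications of Simulation Cost Bounds

**Event generator tuning.** Tuning fits many parameters to published histograms [3]. The growth of the required budget with $d$ decides how many can be fitted together.

**Instrumenting a simulator.** Extracting latent information takes effort, and its benefit is usually assessed numerically [1, 4]. A cost formula predicts when the effort pays.

**Amortized or sequential inference.** Simulations can be planned in advance or steered by intermediate fits [5]. Comparing the two approaches requires the optimal error for each.

### 1.2 Related Results and New Contributions in This Work

Score estimators related to KSE are studied in [6, 7], and random sign perturbations go back to Spall [8]. The variance factor $1/N+1/M$ is classical for simulated moments [9]. The closest minimax theory is that of Gerber and Polyanskiy [10], who found the trade-off between $N$ and $M$, up to constants, for testing two simulated hypotheses.

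Two lines of work outside inference are also close. Shamir [11] showed that minimizing a quadratic from $M$ noisy values has error of order $d^2/M$. Dereziński, Epperly and Meyer [12] showed that solving a well-conditioned linear system without its transpose takes order $d$ exact matrix–vector products. Our queries are both noisy and vector-valued, and $d^2$ turns out to be a one-time charge. The form of our round-by-round statement follows the theory of first-order methods of Celentano, Montanari and Wu [13], although the proof is different.

**Table 1.** Orders of the minimax simulation budgets found here. $I$ and $J$ are the Fisher information per parameter in $x$ and in $z$.

| | Observables only | With latent information ($J\le d$) |
|---|---|---|
| Threshold $M_*$ | $d^2/I$ | $dJ/I$ |
| Budget for the Cramér–Rao error $O(d/(IN))$ | $N+kd/I$ | $N+kJ/I$ |

To our knowledge, the following contributions are new.

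1. In Section 3, we combine the two targets in (1) into a procedure called **Kernel Fisher Scoring** (KFS).
2. In Section 4.1, we find the **exact limiting minimax error** for linear Gaussian simulators and any number of rounds, and show that KFS attains it.
3. In Section 4.2, we prove **matching finite-sample bounds** for nonlinear simulators, with and without latent information.

Section 2 defines the problem and Section 5 concludes. The proofs are in the appendices.

## 2 Methodology: Simulators, Procedures, and Risk

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\mathbb 1$ for the identity matrix.

**Setup:** A simulator draws $z\sim p_{\rm lat}(z;\theta)$ and then draws $x$ from an unknown law that depends only on $z$. Its mean response is $m(\theta)=\mathrm E_\theta[x]$. A *call* at $\theta\in\mathbb B$ returns a fresh pair $(x,z)$. The density $p_{\rm lat}$ is known, so the joint score and all latent likelihood ratios are available. The number $J$ bounds the Fisher information of $z$. A **black box** is the case $z=\theta$, for which we set $J=\infty$.

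The experiment reports the average $\bar x_{\rm obs}$ of $N$ independent events from $p(x;\theta_*)$. Histograms are of this form. A *procedure* sees $\bar x_{\rm obs}$, makes at most $M$ calls, and returns $\hat\theta$. It may be randomized and use unlimited computation. It has $T$ *rounds* if its calls form $T$ batches, each chosen before any output of that batch is seen. We write $T=\infty$ for no restriction.

For a class $\mathcal C$ of simulators, the minimax error $\mathcal R_T(\mathcal C)$ is the infimum of those $\epsilon^2$ for which some $T$-round procedure satisfies

$$\Pr\big(|\hat\theta-\theta_*|^2\le\epsilon^2\big)\ge0.9\qquad\text{for every simulator in }\mathcal C\text{ and every }\theta_*\in\mathbb B.$$

The estimate $\hat\theta=0$ shows that $\mathcal R_T\le1$.

**Linear Gaussian simulators:** The class $\mathcal L$ consists of

$$z\sim\mathcal N(\theta,\mathbb 1/J),\qquad x=\mu+Az+\xi,\qquad \xi\sim\mathcal N(0,\mathbb 1),\tag{2}$$

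where $\mu\in\mathbb R^k$ and $A\in\mathbb R^{k\times d}$ are unknown and $\|A^\top A/I-\mathbb 1\|\le8\sqrt{d/k}$. For $J=\infty$, the average $\bar x_{\rm obs}$ is a sufficient statistic for the observed events.

**Nonlinear simulators:** For a constant $\kappa$, the class $\mathcal S_\kappa$ consists of simulators with continuously differentiable $m$ that satisfy the following, for all $\theta,\theta'\in\mathbb B$ and unit vectors $h\in\mathbb R^d$, $\rho\in\mathbb R^k$.

- (S1) $\mathrm{Cov}_\theta(x)\preceq\kappa\mathbb 1$.
- (S2) $I/\kappa\le\langle\nabla m(\theta)h,\nabla m(\theta')h\rangle\le\kappa I$.
- (S3) If $J<\infty$, the score identities $\mathrm E_\theta[y_{\rm lat}]=0$ and $\mathrm E_\theta[x\,y_{\rm lat}^\top]=\nabla m(\theta)$ hold. Moreover, $\mathrm E_\theta\langle y_{\rm lat},h\rangle^2\le J$ and $\mathrm E_\theta[\langle y_{\rm lat},h\rangle^2\langle x-m(\theta),\rho\rangle^2]\le\kappa J$.

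Condition (S2) lets the response to a parameter change vary across $\mathbb B$, provided it turns through less than a right angle.

## 3 Methodology: Kernel Fisher Scoring

### 3.1 Intuition and Motivation

In model (2), the components of $y_{\rm KSE}$ and $y_{\rm lat}$ have variances $d$ and $J$. Their inverse-variance combination is

$$y=V\left(\frac{y_{\rm KSE}}{d}+\frac{y_{\rm lat}}{J}\right)=Vz,\tag{3}$$

which is just $y_{\rm KSE}$ for a black box. Its variance $V$ sets the scale of the problem:

$$\boxed{\;V=\left(\frac1d+\frac1J\right)^{-1},\qquad M_*=\frac{dV}{I}.\;}\tag{4}$$

Put $\alpha=M/M_*$ and $\nu=k/(IN)$. A linear score model trained on (3) has the form $\tilde A^\top(x-m(\theta))$. Heuristically, $\tilde A^\top A/I\approx\mathbb 1+H/\sqrt\alpha$, where $H$ is a random matrix that nearly preserves the length of a typical vector. A Fisher scoring step from $\theta$ therefore returns $\theta_*$ plus noise of squared length $(|\theta-\theta_*|^2+\nu)/\alpha$.

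The error in the learned score thus *multiplies* the current residual. The residual is cheap to simulate again, so one trained score can be reused for many steps. With optimal shrinkage at each step, the squared errors should obey

$$R_0=1,\qquad R_{j+1}=\frac{R_j+\nu}{R_j+\nu+\alpha}.\tag{5}$$

This sequence decreases to

$$R_\infty=\tfrac12\Big[1-\alpha-\nu+\sqrt{(1-\alpha-\nu)^2+4\nu}\,\Big].\tag{6}$$

### 3.2 The Procedure

Given a finite $T$, let $M_2=\lceil\sqrt{Mk/I}\,\rceil$ and $M_1=M-TM_2$.

1. Make $M_1$ calls at independent points drawn from the delta kernel (1b). With the targets (3) and the sample mean $\bar x$, form $\tilde A=M_1^{-1}\sum_t(x_t-\bar x)y_t^\top$.
2. Set $\hat\theta_0=0$. For $j=0,\dots,T-1$, let $\hat m_j$ be the average output of $M_2$ calls at $\hat\theta_j$. Let $\hat\theta_{j+1}$ be the projection onto $\mathbb B$ of
$$(1-R_{j+1})\Big[\hat\theta_j+I^{-1}\tilde A^\top(\bar x_{\rm obs}-\hat m_j)\Big].\tag{7}$$
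3. Return $\hat\theta_T$.

Step 1 and the calls at $\hat\theta_0$ share a batch, so KFS has $T$ rounds.

## 4 Results

### 4.1 Exact Error for Linear Gaussian Simulators

We write $a\ll b$ for $a/b\to0$.

**Theorem 1.** *Let $d\to\infty$, with $k,I,J,N,M$ depending on $d$ so that*

$$d\ll k\ll dV,\qquad I\ll V,\qquad \frac M{M_*}\to\alpha\in(0,\infty),\qquad \frac k{IN}\to\nu\in[0,\infty).$$

*Then for every $T\in\{1,2,\dots,\infty\}$,*

$$\boxed{\;\mathcal R_T(\mathcal L)\longrightarrow R_T.\;}\tag{8}$$

*For finite $T$, KFS attains this limit. For the lower bound, the first two conditions can be replaced by $d\ll k\ll d^2$.*

For a black box with $I=1$, the first two conditions just say $d\ll k\ll d^2$.

### 4.2 Finite-Sample Bounds for Nonlinear Simulators

**Theorem 2.** *There is a universal $\kappa_0$ such that, for every $\kappa\ge\kappa_0$, the following holds with constants $c,C>0$ depending only on $\kappa$. Let $d,N,M\ge1$, $k\ge2d$ and $I\le\min(d,J)$. Define*

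$$\Psi=\frac1I\left(\frac1N+\frac1M\right)\left(d+k\,\frac{M_*}{M}\right).$$

*Then*

$$\mathcal R_\infty(\mathcal S_\kappa)\ge c\qquad\text{if }M\le cM_*,\tag{9a}$$

$$\mathcal R_\infty(\mathcal S_\kappa)\ge c\min(1,\Psi)\qquad\text{for all }M,\tag{9b}$$

$$\mathcal R_\infty(\mathcal S_\kappa)\le C\min(1,\Psi)\qquad\text{if }M\ge CM_*.\tag{9c}$$

### 4.3 Consequences

**1. A sharp threshold.** For $\nu=0$, Theorem 1 gives

$$R_T=\frac1{1+\alpha+\dots+\alpha^T},\qquad R_\infty=\max(1-\alpha,0).\tag{10}$$

Below $M_*$, no amount of experimental data or computation gives a consistent estimate. Above $M_*$, the limiting error of KFS falls geometrically with the number of rounds.

Equation (6) is also the limiting Bayes error of Gaussian linear regression with $\alpha d$ random measurements of noise variance $\nu$ [14]. In this sense, every $V/I$ calls buy one measurement of $\theta_*$.

**2. An exchange rate for latent information.** In Theorem 1, $J$ enters the error only through $M_*$. One call with latent information is therefore worth exactly $1+d/J$ black-box calls. The gain is large if $J\ll d$ and negligible if $J\gg d$. The lower bound allows every latent likelihood ratio, while KFS uses only the joint score. On this class, no other loss function or use of $z$ improves on (3).

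**3. The value of sequential simulation.** For $\nu=0$, reaching error $\epsilon^2$ in one round takes $(\epsilon^{-2}-1)M_*$ calls. This applies to every method trained on a fixed design, including amortized networks and polynomial surrogates. With enough rounds, $M_*$ calls suffice for every fixed $\epsilon$.

**4. The budget for a given accuracy.** Let $\epsilon$ be below a small constant, and let $N$ exceed a large constant times $d/(I\epsilon^2)$. By Theorem 2, the least budget that achieves error $\epsilon^2$ on $\mathcal S_\kappa$ is, up to constant factors,

$$\frac1I\left[dV+\frac d{\epsilon^2}+\frac{\sqrt{kdV}}{\epsilon}+\frac{kdV}{IN\epsilon^2}\right].\tag{11}$$

Taking $\epsilon^2\asymp d/(IN)$ gives the last row of Table 1. If $I,J,\epsilon$ are constants and $k\asymp d$, the budget is of order $d$, against $d^2$ for a black box. For a black box with $d=1$ and constant $\epsilon$, the requirements have the same form as the testing region of [10], with $I$ as the squared separation.

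## 5 Conclusions and Outlook

The cost of multiparameter inference is controlled by the variance $V$ of the combined score target (3). For linear Gaussian simulators, the delta kernel recommended in [2] leads to a procedure that is asymptotically optimal among all procedures, including the constant.

The exact constants are proved only for the class $\mathcal L$ in the regime of Theorem 1. Both theorems assume that the observed data enter through averages, that calls use independent random numbers, and that all parameter directions carry comparable information. The exact threshold for $k\asymp d$, and the case of strongly anisotropic Fisher information, remain open.

## Appendix A: Upper Bound in Theorem 1

Since $\mathcal R_\infty\le\mathcal R_T$ and $R_T\downarrow R_\infty$, we may take $T$ finite. It suffices to show $|\hat\theta_T-\theta_*|^2\le R_T+o_P(1)$ along an arbitrary sequence of simulators and true values. The assumptions give $k/I\ll M_2\ll M$ and $d\ll M_1$.

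**The trained matrix.** Let $S=\sum_t(z_t-\bar z)(z_t-\bar z)^\top$ over the training calls, and let $B=(VS/M_1)^{1/2}$. The vectors $\sqrt V z_t$ have independent, centered, uniformly sub-Gaussian coordinates of unit variance. Hence $\|B-\mathbb 1\|=o_P(1)$ by the standard bound on sample covariances [15, Theorem 4.6.1]. By (2) and (3),

$$\tilde A=AB^2+\sqrt{V/M_1}\,EB,$$

where $E$ is a $k\times d$ standard Gaussian matrix independent of the $z_t$.

Write $A=Q(A^\top A)^{1/2}$ with $Q^\top Q=\mathbb 1$. Then $H=E^\top Q/\sqrt d$ has independent $\mathcal N(0,1/d)$ entries, and $\|H\|=O_P(1)$. Since $V/M_1\sim I/(\alpha d)$,

$$\big\|\tilde A^\top A/I-\mathbb 1-H/\sqrt\alpha\,\big\|=o_P(1).\tag{12}$$

**The noise.** Write $\bar x_{\rm obs}-m(\theta_*)=Ah+e_\perp$, with $e_\perp$ orthogonal to the range of $A$. Then $|h|^2=O_P(d/(IN))=o_P(1)$ and $|e_\perp|^2/I=\nu+o_P(1)$. Therefore

$$\tilde A^\top(\bar x_{\rm obs}-m(\theta_*))/I=\zeta+o_P(1),\qquad \zeta=E^\top e_\perp/\sqrt{\alpha dI}.$$

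The vector $\zeta$ is independent of $H$, and is isotropic Gaussian given $e_\perp$. Thus $|\zeta|^2=\nu/\alpha+o_P(1)$ and $\langle\zeta,\theta_*\rangle=o_P(1)$. The same computation with $M_2$ in place of $N$ shows that the noise in $\hat m_j$ contributes $o_P(1)$ to (7).

**Orthogonality.** For vectors $h,h'$ of length $O_P(1)$ that are independent of $H$, and fixed $i,j\ge0$,

$$\langle H^ih,H^jh'\rangle=\delta_{ij}\langle h,h'\rangle+o_P(1).\tag{13}$$

To see this, start from an orthonormal pair, which suffices by bilinearity. Apply $H$ to $h,h',Hh,Hh',\dots$ in turn, and suppose the vectors obtained so far are orthonormal up to $o_P(1)$. The next input is then within $o_P(1)$ of a unit vector $u$ that is orthogonal to all earlier inputs and determined by the earlier products. Given those products, $Hu\sim\mathcal N(0,\mathbb 1/d)$. So $Hu$ has length $1+o_P(1)$ and is nearly orthogonal to all the vectors so far, which continues the induction.

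**The recursion.** Put $b_j=(R_j+\nu)/\alpha>0$ and $K_j=1-R_{j+1}=1/(1+b_j)$. By (12), the vector (7) equals

$$K_j\big[\theta_*+\zeta-\alpha^{-1/2}H(\hat\theta_j-\theta_*)\big]+o_P(1).$$

Assume inductively that, up to $o_P(1)$, the error $\hat\theta_j-\theta_*$ is a fixed linear combination of the vectors $H^i\theta_*$ and $H^i\zeta$, with squared length at most $R_j$. By (13), $H$ asymptotically preserves its length, and the three terms in the bracket are asymptotically orthogonal.

Up to $o_P(1)$, the squared length of (7) is then at most $K_j^2(1+b_j)=K_j<1$. So the projection is inactive with probability tending to one. The new squared error is at most $(1-K_j)^2+K_j^2b_j=R_{j+1}$, up to $o_P(1)$. ∎

## Appendix B: Lower Bound in Theorem 1

Throughout Appendices B and C, let $a^2=I/k$ and $\ell^2=d/V=1+d/J$. Note that $IM_*\ell^2=d^2$.

### B.1 A Bayesian Experiment

In (2), independently draw the true value $\theta\sim\mathcal N(0,\sigma^2\mathbb 1)$, the entries $A_{ij}\sim\mathcal N(0,a^2)$, and $\mu\sim\mathcal N(0,\varsigma^2\mathbb 1)$. We can write

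$$\bar x_{\rm obs}=\mu+A(\theta+z_0)-e,\qquad z_0\sim\mathcal N(0,\mathbb 1/(JN)),\qquad e\sim\mathcal N(0,\mathbb 1/N).$$

As $\varsigma\to\infty$, the average $\bar x_{\rm obs}$ becomes independent of $(\theta,A,e,z_0)$ in total variation. We may therefore treat it as part of the procedure's random seed. Reveal $z_0$ to the procedure and subtract $\bar x_{\rm obs}$ from every output. Call $t$ now returns $z_t$ and

$$x_t=e+A\delta_t+\xi_t,\qquad \delta_t=z_t-z_0-\theta.\tag{14}$$

By padding the last round, assume there are exactly $M$ calls. Let $\mathcal D$ denote everything the procedure sees. Given $(\theta,A,e)$, the density of $\mathcal D$ is

$$\exp\Big(-\tfrac12\sum_t|x_t-e-A\delta_t|^2\Big)\tag{15}$$

times factors that do not involve $(\theta,A,e)$. This holds for every adaptive procedure.

**Proposition 3.** *Suppose $d\sigma^2\to1$, $d\ll k\ll d^2$, $M\le(\alpha+o(1))M_*$, and $\nu_d:=k/(IN)\ge\nu-o(1)$. Let $0\le T\le\infty$. If a $T$-round procedure returns an orthogonal projection $P'$ of rank $d-o_P(d)$, then $|P'\theta|^2\ge R_T-o_P(1)$.*

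This implies the lower bound in (8). Take $d\sigma^2=1-d^{-1/4}$, so that $\theta\in\mathbb B$ with probability tending to one. The singular values of $A/\sqrt I$ lie within $2\sqrt{d/k}$ of $1$ with probability at least $1-2e^{-d/2}$ [16], and then the simulator is in $\mathcal L$. Finally, if $P'$ projects orthogonally to $\hat\theta$, then $|\hat\theta-\theta|\ge|P'\theta|$.

### B.2 The Posterior

Let $\bar x,\bar z$ be the averages over the $M$ calls, and define

$$S=\sum_t(z_t-\bar z)(z_t-\bar z)^\top,\qquad \Sigma=(a^{-2}\mathbb 1+S)^{-1},\qquad \hat A=\sum_tx_t(z_t-\bar z)^\top\Sigma.$$

These depend only on $\mathcal D$. Also define the following functions of $\theta$ and $\mathcal D$:

$$\eta=\theta+z_0-\bar z,\qquad r=\bar x+\hat A\eta,\qquad v=\frac1N+\frac1M+\eta^\top\Sigma\eta,\qquad \chi=\frac{|r|^2}{v}.$$

Since $\Sigma\preceq a^2\mathbb 1$,

$$|\Sigma\eta|^2\le a^2v.\tag{16}$$

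The sum in (15) equals $\sum_t|x_t-\bar x-A(z_t-\bar z)|^2+M|\bar x-e+A\eta|^2$. The first part does not involve $\theta$. Combined with the prior, it is proportional to a Gaussian density for $A$ with mean $\hat A$ and independent rows of covariance $\Sigma$. Integrating out $A$ and $e$ gives

$$p(\theta\,|\,\mathcal D)\propto e^{-|\theta|^2/(2\sigma^2)}\;v^{-k/2}\,e^{-|r|^2/(2v)}.\tag{17}$$

Given $(\theta,\mathcal D)$, the matrix $A$ is Gaussian with mean $A^\circ$ and independent rows of covariance $a^2\mathbb 1-\Gamma$, where

$$A^\circ=\hat A-\frac{r(\Sigma\eta)^\top}{v},\qquad \Gamma=a^2\mathbb 1-\Sigma+\frac{\Sigma\eta\eta^\top\Sigma}{v}.\tag{18}$$

### B.3 Two Concentration Bounds

**Lemma 4.** *Let $X_t$ be matrices with $k$ rows, with $X_0=0$. Suppose that, given the past, $X_t-X_{t-1}$ has independent $\mathcal N(0,\Gamma_t-\Gamma_{t-1})$ rows, where $\Gamma_0=0$ and $\Gamma_t$ is predictable. Then for every $\Omega>0$,*

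$$\mathrm E\big[(|X_M|^2-k\operatorname{tr}\Gamma_M)^2;\ \operatorname{tr}\Gamma_M\le\Omega\big]\le18k\Omega^2.$$

*Proof.* Freeze the process just before $\operatorname{tr}\Gamma_t$ would exceed $\Omega$, and put $\gamma_t=\operatorname{tr}(\Gamma_t-\Gamma_{t-1})$. Then $|X_t|^2-k\operatorname{tr}\Gamma_t$ is a martingale. Its increments have conditional variance at most $4\gamma_t|X_{t-1}|^2+2k\gamma_t^2$. Sum over $t$, using $\sum_t\gamma_t\le\Omega$ and Doob's bound $\mathrm E\max_t|X_t|^2\le4k\Omega$. ∎

Below, a subscript $t$ marks a quantity of Appendix B.2 computed from the first $t$ calls. The past at call $t$ consists of $\theta$, $z_0$, the seed, the earlier calls, and $z_t$.

**The learned response is small.** Each $z_t$ is a point of $\mathbb B$ plus fresh $\mathcal N(0,\mathbb 1/J)$ noise. Chebyshev's inequality therefore gives

$$\operatorname{tr}S\le\sum_t|z_t|^2\le(1+o_P(1))M\ell^2,\qquad\text{so}\qquad a^2\operatorname{tr}S\le(\alpha+o_P(1))\frac{d^2}k.\tag{19}$$

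We have $a^2\mathbb 1-\Sigma\preceq a^4S$. With (16) and $k\ll d^2$, this gives $\operatorname{tr}\Gamma\le a^4\operatorname{tr}S+a^2\le(\alpha+o_P(1))a^2d^2/k$. By Gaussian updating, the posterior means $A_t^\circ$ satisfy the hypothesis of Lemma 4 with the matrices $\Gamma_t$ of (18). Hence

$$|A^\circ|^2\le(\alpha+o_P(1))\,a^2d^2.\tag{20}$$

**The residual is typical.** Consider the variant of (14) in which a fixed vector $c$ is added to every output. In its likelihood, $r$ is replaced by $r-c$. Given $\theta$, its likelihood ratio to (14) after $t$ calls is therefore

$$\exp\big(\langle c,w_t\rangle-\tfrac12|c|^2\omega_t\big),\qquad w_t=r_t/v_t,\quad\omega_t=1/v_t,$$

with $w_0=0$ and $\omega_0=0$. This is a martingale for every $c$, and $\omega_t$ is predictable. It follows that $w_t-w_{t-1}$ is conditionally $\mathcal N(0,(\omega_t-\omega_{t-1})\mathbb 1)$.

Now $\chi-k=(|w_M|^2-k\omega_M)/\omega_M$. Applying Lemma 4 given $\theta$,

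$$\mathrm E\big[(\chi-k)^2;\ \Omega/2<\omega_M\le\Omega\ \big|\ \theta\big]\le72k.$$

Let $\mathcal G_0$ be the event $|\bar z-z_0|\le3\ell$. Its probability tends to one, by (19) and the law of $z_0$. On $\mathcal G_0$,

$$1\le\frac{v}{1/N+1/M}\le1+Ma^2|\eta|^2\le C(1+|\theta|^2)\frac{d^2}k.$$

Sum over the dyadic intervals that cover this range and average over $\theta$. This gives

$$\mathrm E\big[(\chi-k)^2;\ \mathcal G_0\big]\le Ck\ln(Cd^2/k)=o(d^2).\tag{21}$$

### B.4 Proof of Proposition 3

For $T=0$, the projection $P'$ is independent of $\theta$ and the claim is immediate. Let $T\ge1$. We may assume $R_T>0$. Fix $0<R'<R''<R_T$ and a small $\varepsilon\in(0,1)$.

**Removing the well-explored directions.** Let $P_0$ project orthogonally to $\bar z-z_0$ and to all eigenvectors of $S$ with eigenvalue above $\varepsilon/a^2$. Let $P$ project onto the vectors that lie in the ranges of both $P_0$ and $P'$ and are orthogonal to the top right singular vector of $\hat A$. Both projections depend only on $\mathcal D$. By (19) and $k\gg d$, both have rank $d-o_P(d)$.

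Put $u=P\theta$, $q=|u|^2$ and $q_0=|P_0\theta|^2$. Then $q\le q_0$ and $q\le|P'\theta|^2$. Since $\Sigma\succeq a^2P_0/(1+\varepsilon)$ and $P_0\eta=P_0\theta$,

$$v\ge\frac{a^2(\nu_d+q_0)}{1+\varepsilon}.\tag{22}$$

By (18), $\hat A-A^\circ$ has rank at most one. The Eckart–Young theorem then gives $|\hat AP|\le|A^\circ|$. So by (20), the $\mathcal D$-measurable event

$$\mathcal G=\mathcal G_0\cap\{|\hat AP|^2\le(1+\varepsilon)\alpha a^2d^2\}$$

has probability tending to one.

**Integration by parts.** Fix $\mathcal D$. From (17),

$$-P\nabla\ln p(\theta\,|\,\mathcal D)=G+(k-\chi)b,\qquad G=\frac u{\sigma^2}+\frac{P\hat A^\top r}{v},\qquad b=\frac{P\Sigma\eta}{v}.$$

By (16) and (22), $\sqrt q\,|b|\le2$. Differentiation in $\theta$ gives

$$\operatorname{div}G=\frac{\operatorname{rank}P}{\sigma^2}+\frac{|\hat AP|^2}{v}-2\Big\langle b,\,G-\frac u{\sigma^2}\Big\rangle.$$

Let $\phi=\phi(q)\in[0,1]$ be a fixed smooth cutoff, equal to $1$ for $q\le R'$ and to $0$ for $q\ge R''$. Define

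$$U=\phi^2\Big(\frac qd\,G-2u\Big),\qquad Z=\frac{\phi\sqrt q\,|G|}{d}.$$

The field $U$ lies in the range of $P$. It and its derivatives grow at most polynomially, while (17) has Gaussian tails. Hence

$$\mathrm E\big[\langle U,G\rangle\,\big|\,\mathcal D\big]=\mathrm E\big[\operatorname{div}U+(\chi-k)\langle U,b\rangle\,\big|\,\mathcal D\big].\tag{23}$$

By Cauchy–Schwarz,

$$\langle U,G\rangle\ge d\,[(Z-\phi)^2-\phi^2],\qquad |\langle U,b\rangle|\le2Z+4.$$

For the divergence, use $q\le1$ on the support of $\phi$, together with $\sqrt q\,|b|\le2$ and $d\sigma^2\to1$:

$$\begin{aligned}\operatorname{div}U&=\phi^2\Big[\frac qd\operatorname{div}G+\frac{2\langle u,G\rangle}d-2\operatorname{rank}P\Big]+4\phi\phi'\Big[\frac{q\langle u,G\rangle}d-2q\Big]\\&\le\phi^2\Big[\frac q{\sigma^2}+\frac{q|\hat AP|^2}{dv}-2\operatorname{rank}P\Big]+C(1+Z).\end{aligned}$$

Insert these bounds in (23) and divide by $d$. The error terms are at most $(1+Z)X$, where $X=C(1+|\chi-k|)/d$. Moreover, $(1+Z)X\le2X+X^2+(Z-\phi)^2$. The terms $(Z-\phi)^2$ cancel, leaving

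$$\mathrm E\left[\phi^2\left(\frac{2\operatorname{rank}P}{d}-1-\frac q{d\sigma^2}-\frac{q|\hat AP|^2}{d^2v}\right)\,\middle|\,\mathcal D\right]\le\mathrm E[2X+X^2\,|\,\mathcal D].$$

Integrate over $\mathcal G$ and apply (21) and (22):

$$\mathrm E\left[\phi^2\left(1-q-(1+\varepsilon)^2\frac{\alpha q}{\nu_d+q_0}\right);\ \mathcal G\right]\le o(1).\tag{24}$$

The integrand is bounded, because $q\le q_0$ and $\phi$ vanishes for $q\ge R''$.

**Unrestricted adaptivity.** The function $R\mapsto R+\alpha R/(\nu+R)$ is strictly increasing for $R>0$ and equals $1$ at $R_\infty$. Using $q_0\ge q$, the bracket in (24) therefore exceeds a positive constant on the support of $\phi$, once $\varepsilon$ is small and $d$ is large. Hence $\Pr(q\le R')\to0$.

**Finitely many rounds.** We argue by induction on $T$. All the $z_t$, including those of round $T$, are determined by the first $T-1$ rounds and independent Gaussian variables. So $P_0$ can be produced by a $(T-1)$-round procedure, and $q_0\ge R_{T-1}-o_P(1)$.

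By (5), $R_T\,[1+\alpha/(\nu+R_{T-1})]=1$. For small $\varepsilon$, the bracket in (24) therefore exceeds a positive constant on the support of $\phi$, outside an event of vanishing probability. Again $\Pr(q\le R')\to0$.

Since $R'<R_T$ was arbitrary, the proposition follows. ∎

## Appendix C: Lower Bounds in Theorem 2

Suppose the squared singular values of $A$ lie in $[I/\kappa_1,\kappa_1I]$. Since $I\le J$, the simulator (2) then belongs to $\mathcal S_\kappa$ for $\kappa\ge3(1+\kappa_1)$.

For the Gaussian $A$ of Appendix B.1 and $k\ge2d$, this event has probability at least $0.9$ for a universal $\kappa_1\ge2$. For large $k$, this follows because the singular values of $A/a$ lie within $\sqrt d+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ [16]. In the finitely many remaining cases, it follows from $A$ having full rank almost surely. Set $\kappa_0=3(1+\kappa_1)$. From now on $\alpha=M/M_*$.

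### Proof of (9b)

We adapt the van Trees argument [17] by also integrating by parts in $A$. Use the experiment of Appendix B.1 with $\sigma^2=1/(10d)$. The simulator and the true value are both admissible with probability at least $0.8$.

Let $W=\sum_t\xi_t$ and $\Xi=\sum_t\xi_t\delta_t^\top$. By (15), the joint density $p$ of $(\theta,e,A,\mathcal D)$ satisfies

$$-\nabla_\theta\ln p=\frac\theta{\sigma^2}+A^\top W,\qquad-\nabla_e\ln p=Ne-W,\qquad-\nabla_A\ln p=\frac A{a^2}-\Xi.$$

Put $U=(\theta-\hat\theta)/\sqrt{\epsilon^2+|\theta-\hat\theta|^2}$. Then $|U|\le1$ and $\operatorname{div}U\ge0$. When $|\theta-\hat\theta|\le\epsilon$, we have $\operatorname{div}U\ge d/(3\epsilon)$. Integration by parts in $\theta$ gives

$$\mathrm E\operatorname{div}U=\mathrm E\langle U,\theta/\sigma^2+Y\rangle\qquad\text{with}\quad Y=Y_1:=A^\top W.$$

At fixed $(\theta,\mathcal D)$, the field $U$ depends on neither $e$ nor $A$. Integrating by parts in $e$, we may replace $Y_1$ by $Y_2=NA^\top e$. Integrating by parts in $A$, and using $\partial W_j/\partial A_{ji}=-\sum_t\delta_{t,i}$, we may replace $Y_1$ and $Y_2$ by

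$$Y_3=a^2\Big(\Xi^\top W-k\sum_t\delta_t\Big),\qquad Y_4=a^2N\,\Xi^\top e.$$

Clearly $\mathrm E|Y_1|^2=MId$ and $\mathrm E|Y_2|^2=NId$.

Given everything drawn before call $t$, the mean of $|\delta_t|^2$ is at most $\Lambda=(1+|\theta+z_0|)^2+d/J$. The variable $\Lambda$ is independent of $e$ and the $\xi_t$, and $\mathrm E\Lambda\le3\ell^2$. Thus $\mathrm E|\Xi^\top e|^2\le3\ell^2Mk/N$.

The vector $Y_3/a^2$ is a sum of the martingale differences

$$\Xi_{t-1}^\top\xi_t+\delta_t\langle\xi_t,W_{t-1}\rangle+\delta_t(|\xi_t|^2-k),$$

where $\Xi_{t-1}$ and $W_{t-1}$ are partial sums. The $t$-th difference has second moment at most $6kt\,\mathrm E\Lambda$. Therefore

$$\mathrm E|Y_3|^2\le18MI\,\frac{\alpha d^2}{k},\qquad\mathrm E|Y_4|^2\le3NI\,\frac{\alpha d^2}{k}.$$

The smallest of the four second moments is at most $Cd^2/\Psi$. Using that choice of $Y$,

$$\Pr(|\hat\theta-\theta|\le\epsilon)\le\frac{3\epsilon}d\Big(\frac{\mathrm E|\theta|}{\sigma^2}+\mathrm E|Y|\Big)\le C\epsilon\,(1+\Psi^{-1/2}).$$

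For $\epsilon^2=c\min(1,\Psi)$ this is at most $1/2$. A procedure that succeeds with probability $0.9$ on every admissible instance would succeed here with probability at least $0.72$. ∎

### Proof of (9a)

There are integers $C_0\ge256$ and $d_0$ such that $\mathcal R_\infty(\mathcal L)\ge1/4$ whenever $d\ge d_0$, $k=C_0d$ and $M\le M_*/2$, for all $I,J,N$. Otherwise, choose for each $C_0$ a counterexample with $d\ge C_0^2$. The resulting sequence has $d\ll k\ll d^2$ and contradicts Appendix B with $\alpha=1/2$ and $\nu=0$.

Now let $k\ge2d$ and $d\ge C_0d_0$, and put $d'=\lfloor d/C_0\rfloor$. Place such a hard problem in the first $d'$ parameters and the first $C_0d'$ observables. Give each remaining parameter the true value $0$ and its own observable $\sqrt I z_i+\xi_i$. Let any other observables be pure noise.

The resulting simulator lies in $\mathcal S_\kappa$, and a procedure for the small problem can generate the added coordinates itself. The threshold of the small problem is at least $(d'/d)^2M_*$. This proves (9a) for $d\ge C_0d_0$.

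For $d<C_0d_0$ and $\alpha\le1$, we have $\Psi\ge d/(IM)=1/(\alpha V)\ge1/d$. So (9a) follows from (9b). ∎

## Appendix D: Upper Bound in Theorem 2

Constants here depend only on $\kappa$. We use the following theorem of Lugosi and Mendelson [18]. Given $\delta\in(0,1)$ and $n\ge C\ln(2/\delta)$ independent copies of a random vector with covariance $\Sigma$, there is an estimator of the mean, depending only on $\delta$ and the sample, whose error is at most

$$C\sqrt{\big(\operatorname{tr}\Sigma+\|\Sigma\|\ln(2/\delta)\big)/n}$$

with probability at least $1-\delta$.

**Training.** From $\lfloor M/4\rfloor$ pairs of calls, form independent copies of $B=y(x-x')^\top$ as follows.

- If $J<d$, draw $x$ and $x'$ at $\theta=0$, and let $y$ be the joint score of the first call.
- If $J\ge d$, draw $\theta$ uniformly from the unit sphere. Draw $x$ at $\theta$ and $x'$ at $-\theta$, and let $y=(d/2)\theta$.

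In both cases $\mathrm EB=\bar A^\top$, where $\bar A$ is an average of Jacobians of $m$. In the first case $\bar A=\nabla m(0)$. In the second it is the average over $\mathbb B$, by the divergence theorem, as in [19].

For unit vectors $h,\rho$, we also have $\mathrm E(h^\top B\rho)^2\le C\min(d,J)\le2CV$. In the first case this follows from (S1) and (S3). In the second, $F(\theta)=\langle m(\theta)-m(-\theta),\rho\rangle$ is odd and $2\sqrt{\kappa I}$-Lipschitz. Concentration on the sphere gives $\mathrm EF^4\le CI^2/d^2\le C$. Since $\mathrm E\langle\theta,h\rangle^4\le3/d^2$,

$$\mathrm E(h^\top B\rho)^2\le\tfrac14d^2\,\mathrm E\big[\langle\theta,h\rangle^2(2\kappa+F^2)\big]\le Cd.$$

For any $\rho\in\mathbb R^k$, let $g(\rho,\delta)$ be the estimator of [18] applied to the copies of $B\rho$. If $\rho$ is independent of the training calls, then with probability at least $1-\delta$,

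$$|g(\rho,\delta)-\bar A^\top\rho|\le C|\rho|\sqrt{V\big(d+\ln(2/\delta)\big)/M}.\tag{25}$$

**Contraction.** Put $\gamma=1/(\kappa^3I)$ and $\beta=1/(10\kappa^4)$. For $\theta\in\mathbb B$, write $\Delta=\theta-\theta_*$ and $f=\bar A^\top(m(\theta)-m(\theta_*))$. By (S2), $\langle\Delta,f\rangle\ge I|\Delta|^2/\kappa$ and $|f|\le\kappa I|\Delta|$. Hence

$$|\Delta-\gamma f|\le\sqrt{1-\kappa^{-4}}\,|\Delta|\le(1-5\beta)|\Delta|.\tag{26}$$

**Iteration.** Let $L_j=(1-\beta)^{-j}\sqrt{C_1\Psi}$, for a large constant $C_1\ge1$. If $L_0\ge1$, return $0$. Otherwise let $T$ be the least index with $L_T\ge1$.

Let $\mathcal N_j$ be a maximal $\beta L_j$-separated subset of $\mathbb B$ containing $0$. At most $(3/\beta)^d$ of its points lie within $L_j$ of $\theta_*$. Keeping the iterates on these nets is what lets us reuse the training sample. Set

$$M_j=\lfloor M/(4j^2)\rfloor,\qquad \delta_j=(\beta/3)^d/(100j^2).$$

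Start from $\theta_T=0$. For $j=T,\dots,1$:

1. Let $\rho_j$ be the average output of $M_j$ calls at $\theta_j$, minus $\bar x_{\rm obs}$.
2. Project $\theta_j-\gamma\,g(\rho_j,\delta_j)$ onto $\mathbb B$, and let $\theta_{j-1}$ be the nearest point of $\mathcal N_{j-1}$.

Return $\theta_0$. The total number of calls is at most $M$.

Since $\Psi\ge1/(\alpha d)$, we have $T\le C\ln(2+\alpha d)$. Since $V\ge I/2$, we have $M\ge\alpha d/2$. For $\alpha$ above a constant, it follows that $M_j\ge M/(8j^2)$, and that the training sample is large enough for (25) at every $\delta_j$.

**Two good events.** Imagine that a separate batch of $M_j$ calls has been drawn in advance for each $j$ and each point of $\mathcal N_j$. Each resulting residual is independent of the training calls. By a union bound, with probability at least $0.98$, (25) holds with $\delta=\delta_j$ for every $j$ and every point of $\mathcal N_j$ within $L_j$ of $\theta_*$. Its right side is then at most

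$$C|\rho|\sqrt{\frac I\alpha\Big(1+\frac{\ln j}{d}\Big)}.$$

Next, let $e_j=\rho_j-(m(\theta_j)-m(\theta_*))$. Applying (S1) separately to its observed and simulated parts gives

$$\mathrm E\left[\frac{|e_j|^2}{\alpha I}+\frac{|\bar A^\top e_j|^2}{I^2}\right]\le Cj^2\Psi.$$

By Markov's inequality and a union bound, with probability at least $0.95$ the quantity in brackets is at most $C'j^4\Psi$ for all $j$.

**Induction.** On these two events, suppose $|\theta_j-\theta_*|\le L_j$, as holds for $j=T$. Then $|\rho_j|\le\sqrt{\kappa I}\,L_j+|e_j|$. Combining (25), (26) and the rounding error,

$$|\theta_{j-1}-\theta_*|\le(1-5\beta)L_j+C\sqrt{\frac{1+(\ln T)/d}{\alpha}}\;L_j+Cj^3\sqrt\Psi+\beta L_j.$$

The second term is at most $\beta L_j$ once $\alpha$ exceeds a constant. The third is at most $2\beta L_j$ for all $j$ once $C_1$ is large, because $L_j$ grows geometrically. Hence $|\theta_{j-1}-\theta_*|\le(1-\beta)L_j=L_{j-1}$.

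With probability at least $0.93$, therefore, $|\theta_0-\theta_*|^2\le C_1\Psi$. Together with $\mathcal R_\infty\le1$, this proves (9c). ∎
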